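# Robust Weighted Timed Games Beyond One Clock: Decidability at All Guard Tolerances but One

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a robust weighted timed game (WTG), Min wants to reach a target at least cost, while Max may lengthen each of her delays by up to $p$. The robust value is the limit of the value as $p\to0$. Bertrand, Gautrin and Parreaux recently computed it for one bounded clock and no value $-\infty$, by means of a *copy game*. We consider any number of clocks.

Our main result concerns the stronger semantics in which guards are also evaluated on clock readings that Max may falsify by up to a tolerance $q$. We give one algorithm for the threshold problem in all WTGs with integer weights. For each game, threshold and rational $p$, it terminates for every rational $q>0$ except at most one. This exception is the largest tolerable error. It can be approximated in exponential time, and in general it cannot be removed.

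We also extend the copy game to any number of bounded clocks, provided the weights are non-negative, or time is bounded, or Max has non-strict guards and no deadlock. Finally, we prove that with exact guards the robust value problem is undecidable for two clocks and non-negative weights.

## 1 Introduction

**Weighted Timed Games.** Weighted timed games [1, 6] add costs and an opponent to timed automata [2]. Player Min (she) tries to reach a target cheaply against player Max (he). Comparing the value of such a game with a threshold is undecidable [7], already for two clocks [14]. With weights of both signs, the value cannot be approximated either [13].

The known algorithms therefore restrict the game. The value problem is decidable for one clock [19], for divergent games [10], and for two-clock almost non-Zeno games with non-negative weights [22]. The value of time-bounded games can be approximated [23].

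**Robustness.** The undecidability proofs rely on infinitely precise clocks, an assumption that robust semantics are meant to remove [20]. Bouyer, Markey and Sankur [8] asked whether decidability returns when Max may perturb the delays of Min, and answered negatively for vanishing perturbations. The smallest number of clocks for which we know such a result is five [12], in the excess variant of the semantics.

Positive results again need structural restrictions. They cover acyclic and divergent games [18] and one-clock games [12, 5]. In particular, Bertrand, Gautrin and Parreaux [5] express the robust value of a one-clock game as the exact value of a copy game, and ask whether this construction extends to classes with more clocks.

In the conservative semantics studied in [18, 5], the actions of Min are imprecise, but guards are still tested on exact clock values. We show that this remaining exactness is what prevents a general algorithm.

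**Contribution.** We prove three theorems.

1. *An algorithm for all WTGs under imprecise guards* (Theorem 5). Let Max falsify each clock reading by up to $q$, while true clock values and costs stay exact. For rational $p$ and $q<q'$, we compute in exponential time a number between the values for tolerances $q$ and $q'$. This task is EXPTIME-hard. It follows that the threshold problem can be decided for all positive rational tolerances but one. Weights may have both signs, clocks may be unbounded, and values may be $-\infty$.
2. *A copy game for any number of clocks* (Theorem 6). For bounded clocks, the robust value is the exact value of a computable game with the same clocks. This holds for non-negative weights, for time-bounded games, for one clock, and when Max has non-strict guards and no deadlock. It yields a new decidable class and a new approximable class (Corollary 17).
3. *Undecidability for two clocks* (Theorem 7). With exact guards, the robust value problem is undecidable for two bounded clocks and non-negative weights. So the restriction to one clock in [5] cannot be relaxed.

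Two companion results delimit the first theorem. For games without locations of Max, perturbing the delays is enough (Corollary 12). For general games it is not, and the exceptional tolerance cannot be eliminated (Proposition 19).

Several ideas come from earlier work. Fränzle [11] and Asarin and Bouajjani [3] showed that noise can make verification terminate outside borderline cases. Their noise acts on the continuous state, whereas our accumulated cost is never perturbed, however long the play. Shrinking some guards while enlarging others appears for unweighted specifications in [17]. Our discretisation differs from classical digitization [15] and is a form of the sum-up rounding of integer optimal control [21]. The copy game generalises that of [5], and we analyse it with the relaxed limits of [4]. The two-clock reduction adapts the counter encoding of [14].

## 2 Robust Weighted Timed Games with Guard Tolerance

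Let $X$ be a non-empty finite set of clocks. A *valuation* is a vector $\nu\in\mathbb R_{\ge0}^X$. We write $\nu+d$ for the result of adding $d$ to all coordinates, $\nu[Y:=0]$ for the result of resetting the clocks of $Y$, and $\|\cdot\|$ for the maximum norm. A *guard* is a possibly empty conjunction of constraints $x\bowtie c$, with $c\in\mathbb N$ and ${\bowtie}\in\{<,\le,=,\ge,>\}$. We identify it with the subset of $\mathbb R^X$ that it defines.

**Definition 1.** A *weighted timed game* $\mathcal G$ consists of:

- a finite set of locations $L=L_{\mathsf{Min}}\uplus L_{\mathsf{Max}}\uplus L_T$, with an initial location $\ell_0$;
- a finite set $\Delta$ of transitions $(\ell,g,Y,\ell')$, where $\ell\notin L_T$, $g$ is a guard and $Y\subseteq X$;
- a weight function $\mathsf{wt}\colon L\uplus\Delta\to\mathbb Z$.

All numbers are written in binary. We let $N=|L|$, we let $M$ be the largest guard constant, and we let $W$ be the largest absolute weight of a location. The game is *bounded* if every guard implies $x\le M$ for all clocks $x$.

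**Definition 2.** Let $p,q\ge0$. A *reading* of $\nu$ is a vector $\mu\in\mathbb R^X$ with $\|\mu-\nu\|\le q$. In the *$(p,q)$-semantics*, a step from a configuration $(\ell,\nu)$ selects a transition $\delta=(\ell,g,Y,\ell')$ and a delay $d$ as follows.

- If $\ell\in L_{\mathsf{Min}}$, Min proposes $\delta$ and $t\ge0$ such that $\mu+t+\varepsilon\in g$ for every reading $\mu$ and every $\varepsilon\in[0,p]$. Max then picks $\varepsilon\in[0,p]$, and $d=t+\varepsilon$.
- If $\ell\in L_{\mathsf{Max}}$, Max picks a reading $\mu$, and then $\delta$ and $d\ge0$ with $\mu+d\in g$. If no such pair exists, the reading is *blocking* and the play stops.

The step has weight $d\cdot\mathsf{wt}(\ell)+\mathsf{wt}(\delta)$ and leads to $(\ell',(\nu+d)[Y:=0])$.

We call $p$ the *perturbation* and $q$ the *tolerance*. For $q=0$ this is the conservative semantics of [5], including its treatment of deadlocks. For $p=q=0$ it is the exact semantics.

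**Values.** A strategy of Min is a partial map from finite plays to legal proposals. It *guarantees* $c\in\mathbb R$ if every maximal play conforming to it reaches $L_T$ with total weight at most $c$. The value $\mathsf{Val}^{p,q}(\ell,\nu)$ is the infimum of the numbers that Min can guarantee from $(\ell,\nu)$, with $\inf\emptyset=+\infty$. We omit the configuration when it is $(\ell_0,\mathbf 0)$.

Increasing $p$ or $q$ removes options from Min and gives options to Max. So the value is non-decreasing in both parameters. We write
$$\mathsf{Val}=\mathsf{Val}^{0,0},\qquad \mathsf{rVal}^p=\mathsf{Val}^{p,0},\qquad \mathsf{rVal}^{0^+}=\inf_{p>0}\mathsf{rVal}^p .$$
The *robust value problem* asks whether $\mathsf{rVal}^{0^+}\le\lambda$, for a given $\lambda\in\mathbb Q$.

**Example 3.** Let $\ell_0$ belong to Min and have weight 1. Give it one transition to the target, with weight 0 and guard $1\le x\le3$. The best proposal is $t=1+q$. Hence $\mathsf{Val}^{p,q}=1+p+q$ if $p+2q\le2$, and the value is $+\infty$ otherwise.

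We will bound values from below with a standard observation, valid in any turn-based game with weighted moves.

**Lemma 4.** *Let $U$ map states to $\mathbb R\cup\{\pm\infty\}$, with $U=0$ on targets. Call score of a move its weight plus $U$ of its endpoint. Suppose that $U$ is at most every score in the states of Min, and at most the supremum of the scores in the states of Max that have a move. Then $U$ is at most the value.*

*Proof.* Suppose that Min guarantees $c<U(s)$ from $s$. Max can keep the sum of the accumulated weight and of $U$ at the current state above $c$. The play reaches a target, and its weight then exceeds $c$, a contradiction. ∎

**Main results.** Given $\mathcal G$, $p$ and $\lambda$, the *critical tolerance* is
$$q^*=\sup\{q\ge0\mid \mathsf{Val}^{p,q}\le\lambda\}\in[0,+\infty],\qquad\text{with }\sup\emptyset=0 .$$

**Theorem 5.** *There are algorithms for the following tasks, where $\mathcal G$ is an arbitrary WTG and all numerical inputs are rational.*

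1. *Given $\mathcal G$, $p\ge0$ and $0\le q<q'$, compute in exponential time some $v\in\mathbb Q\cup\{\pm\infty\}$ with $\mathsf{Val}^{p,q}\le v\le\mathsf{Val}^{p,q'}$.*
2. *Given $\mathcal G$, $p\ge0$, $\lambda$ and $q>0$, decide whether $\mathsf{Val}^{p,q}\le\lambda$. The algorithm never errs, and it terminates whenever $q\ne q^*$.*
3. *Given $\mathcal G$, $p\ge0$, $\lambda$ and positive integers $Q$ and $m$, compute $\min(q^*,Q)$ within $1/m$ in exponential time.*

A game is *time-bounded* if the durations of its exact plays from $(\ell_0,\mathbf 0)$ are bounded. Bounded acyclic games are an example.

**Theorem 6.** *From a bounded WTG $\mathcal G$ one can compute a WTG $\mathcal C$ of exponential size, with the same clocks, such that $\mathsf{rVal}^{0^+}_{\mathcal G}\le\mathsf{Val}_{\mathcal C}$. Equality holds in each of the following cases:*

- *(a) all weights are non-negative;*
- *(b) $\mathcal G$ is time-bounded;*
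- *(c) $\mathcal G$ has one clock;*
- *(d) the guards of Max are non-strict, and no exact play from $(\ell_0,\mathbf 0)$ reaches a deadlock of Max.*

**Theorem 7.** *The robust value problem is undecidable for bounded, time-bounded WTGs with two clocks and non-negative weights.*

The next three sections prove these theorems in turn.

1. For Theorem 5, we compare dense plays with plays on a grid, by rounding the *total* time spent in each location.
2. For Theorem 6, we let Max go to the border of a region while remembering the region. We then simulate such moves by convex combinations of plays.
3. For Theorem 7, Min simulates a counter machine, and every transition that needs exact timing belongs to Max.

## 3 Transformation into a Finite Game

We first restrict both players to a grid.

**Definition 8.** Let $h>0$, $p\in h\mathbb N$ and $q\ge h$. The *digital semantics* is the $(p,q)$-semantics in which the players must choose $t$, $\varepsilon$ and $d$ in $h\mathbb N$. Legal proposals and blocking readings are still defined as in Definition 2, with real quantifiers. Its value is written $\mathsf{Dig}_h^{p,q}$.

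This restriction creates no new deadlock for Max. Indeed, if $\nu+d\in g$ and $\hat d\in h\mathbb N$ is within $h$ of $d$, he can play $\hat d$ with the reading $\nu+d-\hat d$.

The difficulty in comparing the two semantics is that plays have unbounded length. If each delay is rounded separately, clock errors accumulate. If each date is rounded down, clock errors stay small, but cost errors accumulate.

We round instead the running total of the time spent in each location. A clock value is a sum of $N$ increments of these totals, so its error is at most $Nh$. The cost of the delays is a linear combination of the same totals. Choosing the direction of rounding by the sign of $\mathsf{wt}(\ell)$ therefore fixes the sign of the cost error. This gives the following inequalities, which have no error term (see Appendix A).

**Proposition 9.** *For all $q\ge0$, $h>0$ and $p\in h\mathbb N$,*
$$\mathsf{Val}^{p,q}\ \le\ \mathsf{Dig}_h^{p,\,q+Nh}\ \le\ \mathsf{Val}^{p,\,q+2Nh}.$$

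The digital game is finite, except for large clock values and long delays. These are dealt with in Appendix B.

**Lemma 10.** *For rational $p,q$ and $h=1/m$ as in Definition 8, with $m$ an integer, $\mathsf{Dig}_h^{p,q}$ is computable in exponential time.*

*Proof of Theorem 5.* For item 1, take $h=1/m$, where $m$ is the least positive multiple of the denominator of $p$ such that $2Nh\le q'-q$. Return $\mathsf{Dig}_h^{p,q+Nh}$. Proposition 9 and Lemma 10 give the claim.

For item 2, let $\gamma$ range over $q/2,q/4,\dots$, and use item 1 to compute $v^-$ and $v^+$ with
$$\mathsf{Val}^{p,q-\gamma}\le v^-\le\mathsf{Val}^{p,q}\le v^+\le\mathsf{Val}^{p,q+\gamma}.$$
Answer yes if $v^+\le\lambda$, and no if $v^->\lambda$. Both answers are correct. By monotonicity, one of them is given as soon as $\gamma<|q-q^*|$.

For item 3, apply item 1 to the tolerances $j/m$ and $(j+1)/m$, for $0\le j<Qm$. The results form a non-decreasing sequence. Let $J$ of them be at most $\lambda$. Then $q^*\ge(J-1)/m$, and $q^*\le(J+1)/m$ unless $J=Qm$. So we return $J/m$. ∎

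Exponential time is necessary (see Appendix C).

**Lemma 11.** *The task of Theorem 5(1) is EXPTIME-hard, even for two clocks, zero weights, $p=q=0$ and $q'=1$.*

When Max controls only the perturbation, the result applies to the conservative semantics itself.

**Corollary 12.** *Suppose that $L_{\mathsf{Max}}=\emptyset$. Given rationals $0\le p<p'$, one can compute in exponential time some $v$ with $\mathsf{rVal}^p\le v\le\mathsf{rVal}^{p'}$. Hence one algorithm decides whether $\mathsf{rVal}^p\le\lambda$ for all rational $p>0$ except at most one, which depends on the game and on $\lambda$.*

*Proof.* Let $q=(p'-p)/2$. If a proposal $t$ is legal in the $(p',0)$-semantics, then $t+q$ is legal in the $(p,q)$-semantics, and the resulting delay lies in $[t,t+p']$. Thus $\mathsf{Val}^{p,q}\le\mathsf{rVal}^{p'}$. Apply Theorem 5(1) to the tolerances $0$ and $q$, and then argue as for item 2. ∎

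## 4 Recovering the Robust Value with Several Clocks

We now return to the robust value of [5]. In this section $\mathcal G$ is bounded.

We use the usual regions of $[0,M]^X$ [2]. A region $r$ is a relatively open convex polyhedron. It is the intersection of its *box* $B(r)$, a product of sets $\{c\}$ or $(c,c+1)$, with constraints on differences of clocks. We write $r\preceq r'$ if some valuation of $r$ reaches $r'$ by a delay, possibly zero. In that case all valuations of $r$ do, and $r$ and $r'$ have the same difference constraints.

**Definition 13.** The *copy game* $\mathcal C$ has a location $\langle\ell,r\rangle$ for each location $\ell$ and region $r$, with the same type and weight as $\ell$. It starts in $\langle\ell_0,\{\mathbf 0\}\rangle$. For each transition $\delta=(\ell,g,Y,\ell')$ and all regions $r\preceq r'\subseteq g$, consider a transition from $\langle\ell,r\rangle$ to $\langle\ell',r'[Y:=0]\rangle$ with the reset and weight of $\delta$.

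- If $\ell\in L_{\mathsf{Max}}$, it is included in $\mathcal C$, with guard $\overline{B(r')}$.
- If $\ell\in L_{\mathsf{Min}}$, it is included only when $B(r')$ is open, with guard $B(r')$.

Max can thus go to the border of a region, which stands for going closer to it than $p$. This generalises the jumping transitions of [5]. Min can move only where there is room.

If $\nu\in\overline r$, $r\preceq r'$ and $\nu+d\in\overline{B(r')}$, then $\nu+d\in\overline{r'}$, because delays preserve differences. Hence every configuration $(\langle\ell,r\rangle,\nu)$ reached by an exact play of $\mathcal C$ satisfies $\nu\in\overline r$.

A falsified reading could block Max in $\mathcal C$. To prevent this we use a variant $\mathcal C^+$, with one more location $\bot$ of Min, of weight 0. This location has an unguarded loop of weight $-1$ and an unguarded transition to a target, so its value is $-\infty$ in every semantics. Each location of Max that has a transition in $\mathcal C$ receives an unguarded transition to $\bot$.

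The first half of Theorem 6 is a compactness argument. It uses the fact that in $\mathcal C$ the guards of Min are open and those of Max are compact (see Appendix D).

**Proposition 14.** *For every bounded WTG, $\ \mathsf{rVal}^{0^+}_{\mathcal G}\le\inf_{p>0}\mathsf{Val}^{p,p}_{\mathcal C^+}\le\mathsf{Val}_{\mathcal C}$.*

For the converse, a play of $\mathcal C$ may run along the borders of regions for arbitrarily many steps. We move it inside by mixing it with a small multiple of a play of $\mathcal G$ through the same regions. Hypotheses (a) to (d) control the cost of this mixing (see Appendix E).

**Proposition 15.** *In each of the cases (a) to (d), $\mathsf{Val}_{\mathcal C}\le\mathsf{rVal}^p_{\mathcal G}$ for all $p>0$.*

These two propositions prove Theorem 6. The next example, a robust version of [23, Example 15], shows that equality can fail with two clocks even if no configuration has value $-\infty$.

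**Example 16.** Max first resets $y$ at a moment when $x=a$, under the guard $0<x<1$. Then the following loop starts, in which both clocks are bounded by 3.

1. Under the guard $y\le1$, Min either goes to the target or continues.
2. When $x=3$, Max either goes to the target with weight $-1$ or resets $x$.
3. Max waits in a location of weight $-1$ until $y=3$, and resets $y$.

All other weights are 0. One turn costs $-a$ and restores the clocks. Since $a>0$, Min can loop until the cost reaches $-1$, and Max can secure $-1$ by leaving at once. The robust value is therefore $-1$. In the copy game Max can choose $a=0$, and the value is $0$.

Theorem 6 transfers results from the exact semantics to the robust one. A game with non-negative weights is *almost non-Zeno* if, for some $\kappa>0$, every play along a cycle of its reachable region graph has weight in $\{0\}\cup[\kappa,+\infty)$. The exact value problem is decidable for such games with two clocks [22]. The exact value of time-bounded games can be computed to any precision [23].

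**Corollary 17.** *For bounded WTGs:*

1. *the robust value problem is decidable for two-clock almost non-Zeno games with non-negative weights;*
2. *the robust value of time-bounded games can be computed to any precision;*
3. *in cases (a) to (d), the robust value is the infimum of a computable sequence in $\mathbb Q\cup\{\pm\infty\}$, so $\mathsf{rVal}^{0^+}<\lambda$ is semi-decidable.*

*Proof.* Take a finite play of $\mathcal C$ from a reachable configuration, and a play of $\mathcal G$ through the same transitions and regions. Their proper convex combinations are plays of $\mathcal G$ through these regions. So the play of $\mathcal C$ is a limit of such plays, and the reachable part of $\mathcal C$ inherits the almost non-Zeno property and time-boundedness. Its deadlocks can be redirected to a sink that is losing for Min. Items 1 and 2 now follow from Theorem 6 and [22, 23].

For item 3, apply Theorem 5(1) to $\mathcal C^+$ with $p=q=1/n$ and $q'=2/n$. By Propositions 14 and 15, the infimum of the results is $\mathsf{rVal}^{0^+}_{\mathcal G}$. ∎

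## 5 Undecidability of the Robust Value Problem

To prove Theorem 7, we fix a deterministic two-counter machine started with zero counters. After $n$ steps, counter values $c_1,c_2$ are encoded by $a=2^{-c_1}3^{-c_2}5^{-n}$, which we represent by the date $z=1-a$.

Each branch of an instruction multiplies $a$ by a *factor* $m$. The factor is $1/10$ or $1/15$ for an increment, $2/5$ or $3/5$ for a decrement, and $1/5$ for a zero branch. Each branch also has a set $P$ of primes. This set is $\{3,5\}$ for a zero branch on $c_1$, $\{2,5\}$ for a zero branch on $c_2$, and $\{2,3,5\}$ otherwise. A branch is the correct one exactly when the new $1/a$ is a product of primes from $P$.

Max can challenge a branch. Min must then move to the date $1+a$ and multiply $a$ by primes of $P$ until it equals 1.

Formally, the *states* are the instructions and the symbols $\mathsf{turn}_P$ and $\mathsf{test}_P$. Each state has some *rules*. A rule consists of an error $e(z,z')$, affine in the current date $z$ and the next date $z'$, and of a set of successor states. Rules without successors are *terminal*.

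| State | Error $e(z,z')$ | Successors |
|---|---|---|
| instruction, for each branch $(m,P)$ leading to $s'$ | $(1-z')-m(1-z)$ | $s'$, $\mathsf{turn}_P$ |
| any instruction, including the halting one | $1-z$ | none |
| $\mathsf{turn}_P$ | $(z'-1)-(1-z)$ | $\mathsf{test}_P$ |
| $\mathsf{test}_P$, for each factor $m\in P$ | $(z'-1)-m(z-1)$ | $\mathsf{test}_P$ |
| $\mathsf{test}_P$ | $2-z$ | none |

The *penalties* of a rule are $30e$, $-30e$ and $30(z'-2)$. Each has the form $f=f_0+f_1z+f_2z'$, with integers $|f_0|\le120$, $|f_1|\le150$ and $|f_2|\le30$.

**The game.** There are two clocks $x$ and $y$, and $x$ is never reset. Let $\lambda=3000$. Each state is a location of Min of weight 300, and each rule is a location of Max of weight 0. The game starts at the first instruction. The following transitions have weight 0:

- from a state to each of its rules, with guard $x\le4$;
- from a rule to each of its successors, with guard $x\le3$ and a reset of $y$;
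- from a rule to a *meter* for each of its penalties, with guard $x\le4$.

Write $f_1^\pm=\max(\pm f_1,0)$. The meter for $f$ is a chain of three locations of Max, with weights $300-f_2$, $f_1^+$ and $f_1^-$. They are left when $x=4$, $y=4$ and $x=8$, respectively. The last transition enters the target and has weight $\lambda+f_0-4(300-f_2)-4f_1^-$.

All weights are non-negative, and plays last at most 8 time units. Adding $x\le8\wedge y\le8$ to all guards makes the game bounded.

Suppose that the last state is entered at date $z$ and the meter at date $z'$. The delays in the meter are then $4-z'$, $z$ and $4-z$, so the meter costs $\lambda+f(z,z')-300z'$. If Max has waited for a total time $I$ in rule locations, the cost before the meter is $300(z'-I)$. The play therefore has weight
$$\lambda+f(z,z')-300\,I. \tag{1}$$

Thus Max loses more by waiting than he gains by disturbing the encoding. Perturbations do disturb it, but Min only needs to simulate finitely many steps to get close to $\lambda$. The next lemma, proved in Appendix F, makes this precise and establishes Theorem 7.

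**Lemma 18.** *In this game, $\mathsf{rVal}^{0^+}\le\lambda$ if and only if the machine does not halt.*

We finally show that Theorem 5 cannot be improved in two natural ways. Here Max simulates the machine, and the timing of Min plays no role (see Appendix G). The case $p=q=0$ is the inapproximability theorem of [13].

**Proposition 19.** *Given a rational $q\in[0,1]$ and a two-counter machine, one can construct a four-clock WTG with integer weights such that, for all $p\in[0,1]$, $\mathsf{Val}^{p,q}$ is $-\infty$ if the machine halts and $0$ otherwise.*

For $q>0$, this shows that no algorithm for Theorem 5(2) always terminates at $q^*$. For $q=0$, it shows that Corollary 12 fails when Max owns locations.

## 6 Conclusion

With exact guards, the robust value problem becomes undecidable at two clocks, just as the exact value problem does. For bounded games with non-negative weights, the copy game reduces the first problem to the second without adding clocks. When guards are evaluated with a positive tolerance, every WTG can be solved except at its critical tolerance, and that tolerance can be approximated in exponential time.

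We leave two questions open. The first is whether a different construction with the same clocks captures the robust value of all bounded games, including Example 16. The second is whether Corollary 12 extends to games with two clocks, since Proposition 19 uses four.

## A Proof of Proposition 9

**Rounding a sequence.** Let $a_1,a_2,\dots$ be non-negative reals, with partial sums $A_i$ and $A_0=0$. Let $R$ denote either rounding up or rounding down to $h\mathbb N$, and put $\hat a_i=R(A_i)-R(A_{i-1})$. We use three facts.

- **(R1)** The number $\hat a_i$ lies in $h\mathbb N$ and depends only on $a_1,\dots,a_i$. If $a_i\le p$ then $\hat a_i\le p$, because $R$ is monotone and $R(A+p)=R(A)+p$.
- **(R2)** Any sum of consecutive terms changes by at most $h$, because all the errors $R(A_i)-A_i$ lie in one interval of length $h$.
- **(R3)** Partial sums do not decrease when $R$ rounds up, and do not increase when $R$ rounds down.

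**The shadow play.** We prove both inequalities together. Let $\sigma$ guarantee $c$ in the semantics on the right of the inequality. Min plays in the semantics on the left, which produces the *actual* play. She also builds a *shadow* play, which has the same transitions and conforms to $\sigma$. The tolerance of the shadow play exceeds the actual one by $Nh$. Min rounds one sequence for each location $\ell$.

- *First inequality.* Min repeats the proposals of $\sigma$. The numbers that Max chooses at the successive visits to $\ell$, perturbations or delays, are rounded before being entered in the shadow play. They are rounded up if $\mathsf{wt}(\ell)\ge0$, and down otherwise.
- *Second inequality.* The numbers chosen by Max are copied to the shadow play. The proposals of $\sigma$ at the successive visits to $\ell$ are rounded before being played. They are rounded down if $\mathsf{wt}(\ell)\ge0$, and up otherwise.

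By (R1), this can be done step by step, and all perturbations lie in $[0,p]$. By (R3), each actual prefix weighs at most as much as the corresponding shadow prefix.

**All moves are legal.** Consider a step with actual valuation $\nu$ and delay $d$, and with shadow valuation $\nu'$ and delay $d'$. A clock value is the duration of the steps since the last reset of that clock. Splitting this duration by location and applying (R2) gives
$$\|\nu-\nu'\|\le Nh,\qquad\|(\nu+d)-(\nu'+d')\|\le Nh. \tag{2}$$
So if $\mu$ is an actual reading of $\nu$, then both $\mu$ and $\mu'=\mu+d-d'$ are shadow readings of $\nu'$. Moreover, $\mu'+d'=\mu+d$.

In a location of Max, an actual move with reading $\mu$ thus gives a legal shadow move with reading $\mu'$. An actual blocking reading would also block the shadow play, which is impossible because $\sigma$ guarantees $c$.

In a location of Min, take any actual reading $\mu$ and any real $\varepsilon\in[0,p]$. The rules above assign to $\varepsilon$ a shadow perturbation in $[0,p]$, and (2) holds for the resulting delays. The proposal of $\sigma$ is legal, so $\mu+d=\mu'+d'$ satisfies the guard. Hence the actual proposal is legal.

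The shadow play reaches a target with weight at most $c$, and so does the actual play. ∎

## B Proof of Lemma 10

We use the following result of [9]. In a finite turn-based min-cost reachability game with integer weights, all values, including $\pm\infty$, are computable in time polynomial in the size of the graph and in the largest absolute weight.

**A finite graph.** Let $K$ be the least multiple of $h$ greater than $M+q$. All readings of a clock with value at least $K$ exceed $M$. Capping clock values at $K$ therefore changes neither the legal moves, nor their weights, nor the existence of a blocking reading. There remain $N(K/h+1)^{|X|}$ configurations.

We add a vertex of Max for each legal proposal $t\le K$, where he chooses the perturbation. Configurations with a blocking reading, or without a legal proposal, become sinks of value $+\infty$.

For a given configuration and transition, the delays or proposals that are at least $K$ are all legal or all illegal. They also all lead to the same capped configuration. We represent them as follows.

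- For Min, we insert before the proposal $K$ a vertex of Min with a loop of weight $h\cdot\mathsf{wt}(\ell)$.
- For Max with $\mathsf{wt}(\ell)\le0$, we keep only the delay $K$, which is the best of these for him.
- For Max with $\mathsf{wt}(\ell)>0$, we use a *special edge*, on which he chooses among arbitrarily large weights.

Call this game $D$. Its graph has exponential size, and its ordinary weights become exponentially bounded integers after multiplication by $m$. The legality of a move is a comparison of intervals. Once $d$ is eliminated, the existence of a blocking reading is an existential sentence of linear real arithmetic. So $D$ can be built in exponential time.

**Removing special edges.** For a set $Z$ of vertices, define the finite game $D_Z$ as follows. Special edges that end in $Z$ are redirected to a vertex of value $-\infty$, and the other special edges to a vertex of value $+\infty$. Let $Z_0=\emptyset$, and let $Z_{i+1}$ be the set of vertices of $D$ that have value $-\infty$ in $D_{Z_i}$. Enlarging $Z$ lowers the values, so this sequence is non-decreasing. It reaches a fixed point $Z$ within as many rounds as there are vertices.

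Suppose that all vertices of $Z_i$ have value $-\infty$ in $D$. Then the values of $D$ are at most those of $D_{Z_i}$: Min follows a strategy for $D_{Z_i}$, and after a special edge into $Z_i$ she can offset its weight. Hence all vertices of $Z_{i+1}$ have value $-\infty$ in $D$. By induction, the values of $D$ are at most those of $D_Z$.

Conversely, let $U$ be the value function of $D_Z$. The supremum of the scores of a special edge is $-\infty$ if it ends in $Z$, and $+\infty$ otherwise. This is also the score of the redirected edge. So $U$ satisfies the hypotheses of Lemma 4 in $D$, and the two games have the same values. ∎

## C Proof of Lemma 11

A *countdown game* has finitely many states, edges $(s,k,s')$ labelled by positive integers, an initial state, and a positive integer $c$. In state $s$, the first player picks a label $k$ of an outgoing edge, and the second player picks an outgoing edge with this label. The first player wins if the sum of the chosen labels becomes exactly $c$. Deciding the winner is EXPTIME-complete [16].

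Let $K=3c+3$. We use two clocks $x$ and $y$, and $y$ is never reset. Each state $s$ is a location of Min, and each pair $(s,k)$ with $k$ available in $s$ is a location of Max. All weights are 0. The transitions are:

- from $s$ to $(s,k)$, with guard $Kk\le x\le Kk+2$ and a reset of $x$;
- from $(s,k)$ to $s'$ for each edge $(s,k,s')$, with guard $x\le1$ and a reset of $x$;
- from $s$ to the target, with guard $x\le2\wedge Kc\le y\le Kc+3c+2$.

Suppose that the first player wins, and let the tolerance be 1. Min follows the winning strategy and proposes the delays $Kk+1$. Max is never blocked, and he waits at most 2. When the labels sum to $c$, we have $Kc\le y\le Kc+3c$, so Min reaches the target with delay 1. Thus $\mathsf{Val}^{0,1}=0$.

Suppose now that the second player wins. In the exact semantics, leaving for the target after labels of sum $c'$ requires $Kc'\le y\le Kc'+3c'+2$. This is compatible with the guard only if $c'=c$. Thus $\mathsf{Val}^{0,0}=+\infty$.

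Any number between $\mathsf{Val}^{0,0}$ and $\mathsf{Val}^{0,1}$ therefore determines the winner. ∎

## D Proof of Proposition 14

**First inequality.** Take a strategy that guarantees $c$ in the $(p,p)$-semantics of $\mathcal C^+$. Min uses it in $\mathcal G$ by annotating each configuration with its true region $r$.

If the strategy proposes a delay $t$ and a transition built from $\delta$ and $r'$, then $\nu+t+\varepsilon\in B(r')$ for all $\varepsilon\in[0,p]$. Since $\nu\in r\preceq r'$, this point lies in $r'\subseteq g$. So the proposal is legal in $\mathcal G$, and the annotation remains correct. Every move of Max in $\mathcal G$ is a move in $\mathcal C^+$. A deadlock of Max in $\mathcal G$ corresponds to a location of $\mathcal C^+$ without transitions, so it is never reached. Hence $\mathsf{rVal}^p_{\mathcal G}\le\mathsf{Val}^{p,p}_{\mathcal C^+}$.

**Second inequality.** Let $V_n=\mathsf{Val}^{1/n,1/n}_{\mathcal C^+}$, which is non-increasing in $n$. For a location $s$ of $\mathcal C$, put
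$$U(s,\nu)=\inf_n\ \sup\{V_n(s,\nu')\mid\|\nu'-\nu\|\le1/n\}.$$
Then $U\ge\inf_nV_n$, and $U=0$ on targets. For every sequence $\nu_n\to\nu$ we have
$$\limsup_n V_n(s,\nu_n)\le U(s,\nu), \tag{3}$$
and the same holds along subsequences. For a suitable sequence $\nu_n\to\nu$, the values $V_n(s,\nu_n)$ converge to $U(s,\nu)$.

We check the hypotheses of Lemma 4 in the exact semantics of $\mathcal C$. Fix such a sequence and a real $c<U(s,\nu)$. Then $V_n(s,\nu_n)>c$ for large $n$.

Let $s$ belong to Min, and let $(\delta,t)$ be an exact move from $\nu$. Its guard is open, so for large $n$ this proposal is legal from $\nu_n$ in the $(1/n,1/n)$-semantics. For some perturbation $\varepsilon_n\le1/n$, the weight of the step plus $V_n$ of its endpoint exceeds $c$. Otherwise Min could guarantee every number above $c$. Letting $n\to\infty$ and applying (3) to the endpoints shows that $(\delta,t)$ has score at least $c$.

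Let $s$ belong to Max and have a move. Then no reading is blocking in $\mathcal C^+$. So for large $n$ there is a move $(\delta_n,d_n)$ from $\nu_n$ whose weight plus $V_n$ of its endpoint exceeds $c$. This move does not lead to $\bot$. Its guard is therefore compact, and $\nu_n+d_n$ is within $1/n$ of this guard. Along a subsequence, $\delta_n$ is a fixed transition $\delta$ and $d_n$ converges to some $d$. Then $(\delta,d)$ is an exact move from $\nu$, and by (3) its score is at least $c$.

Since $c<U(s,\nu)$ was arbitrary, Lemma 4 gives $\inf_nV_n\le U\le\mathsf{Val}_{\mathcal C}$. ∎

## E Proof of Proposition 15

By monotonicity we may assume $p\le1$. Let $\sigma$ guarantee $c$ in the $(p,0)$-semantics of $\mathcal G$. Take $0<\eta\le p/6$ in cases (a) to (c), and $\eta=0$ in case (d).

While playing in $\mathcal C$, Min maintains two plays of $\mathcal G$ with the same underlying transitions. When the play of $\mathcal C$ is in $(\langle\ell,r\rangle,\nu)$:

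- the *auxiliary* play is an exact play that ends in $(\ell,\xi)$, with $\xi\in r$;
- the *mixed* play conforms to $\sigma$ and ends in $(\ell,\zeta)$, with $\zeta=(1-\eta)\nu+\eta\xi$.

A delay $d$ in $\mathcal C$ and an auxiliary delay $e$ give the mixed delay $d'=(1-\eta)d+\eta e$. Recall that a proper convex combination of a point of $\overline r$ and a point of $r$ lies in $r$.

**Moves of Max.** Suppose that Max plays a delay $d$ and a transition built from $\delta$ and $r'$. Then $\nu+d\in\overline{r'}$. Choose $e\ge0$ with $\xi+e\in r'$. If $\eta>0$, then $\zeta+d'\in r'\subseteq g$. In case (d), $\zeta+d'\in\overline{r'}\subseteq g$, because $g$ is closed. So both plays can be extended.

By compactness, every transition leaving a location $\langle\ell,r\rangle$ of Max can be taken from every point of $\overline r$. So if Max is deadlocked in $\mathcal C$, this location has no transition, and he is deadlocked in $\mathcal G$ on all of $r$. For $\eta>0$ we have $\zeta\in r$, which contradicts the choice of $\sigma$. In case (d), the auxiliary play contradicts the hypothesis.

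**Moves of Min.** Let $\sigma$ propose $(\delta,t)$ after the mixed play. Choose $d\in[t+p/3,t+2p/3]$ such that no coordinate of $\nu+d$ is an integer. Let $B$ be the open unit cube with integer vertices that contains $\nu+d$.

Since $\nu\in\overline r$ and $B$ is open, some valuation of $r$ reaches $B$ by a delay. Hence all of them do, and we choose $e\ge0$ with $\xi+e\in B$. We have $\|\xi-\nu\|\le1$ and $\|(\xi+e)-(\nu+d)\|\le1$, so $|e-d|\le2$. Therefore $|d'-d|\le2\eta\le p/3$, and $d'\in[t,t+p]$.

Thus $d'$ is a possible outcome of the proposal of $\sigma$, and $\zeta+d'\in g$. By convexity, $\zeta+d'$ also lies in $B$, so $B\subseteq g$. The region $r'$ of $\xi+e$ has box $B$ and satisfies $r\preceq r'\subseteq g$. Min plays the corresponding transition of $\mathcal C$ with delay $d$.

**Weights.** The mixed play reaches a target, so the play of $\mathcal C$ does too. Let $w$, $w_{\rm aux}$ and $w'$ be the weights of the play of $\mathcal C$, the auxiliary play and the mixed play. Then
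$$w'=(1-\eta)w+\eta\,w_{\rm aux}\le c .$$

- In case (a), $w_{\rm aux}\ge0$, so $w\le c/(1-\eta)$.
- In case (b), let $T$ be the time bound. The auxiliary and mixed plays last at most $T$, so the play of $\mathcal C$ lasts at most $2T$. Transition weights cancel in $w-w'=\eta(w-w_{\rm aux})$. Hence $w\le c+3TW\eta$.
- In case (c), all three valuations are 0 after each reset, so Min can halve $\eta$ at that point. Each segment between resets lasts at most $M$. It contributes to $w-w'$ at most $2MW$ times the current $\eta$. Hence $w\le c+4MW\eta$, for the initial $\eta$.
- In case (d), $w=w'\le c$.

Letting $\eta\to0$ in the first three cases gives $\mathsf{Val}_{\mathcal C}\le c$. ∎

## F Proof of Lemma 18

**The machine does not halt.** Fix $n$ and $p\le1$. Min follows the correct branches for $n$ steps and then takes the terminal rule. If Max moves to $\mathsf{turn}_P$, the exact code $a$ is such that $1/a$ is a product of at most $2n$ primes of $P$. Min then takes the rule of $\mathsf{turn}_P$, the rules for these primes, and the terminal rule. Every play uses at most $3n+2$ rules.

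Define *ideal dates*, starting from 0. For a non-terminal rule, the next ideal date $\bar z'$ solves $e(\bar z,\bar z')=0$. For a terminal rule, $\bar z'=\bar z$. Then $\bar z\le\bar z'\le2$, and every penalty satisfies $f(\bar z,\bar z')\le30\cdot5^{-n}$.

A state is always entered at a date $z\le3$. Min proposes to wait until $\max(z,\bar z')$, which is legal because $p\le1$. Max can always enter a meter, so no deadlock occurs, and every play ends with a meter.

By induction, each actual date is at least its ideal date. It exceeds it by at most the sum of the perturbations and of the waiting times of Max so far, hence by at most $(3n+2)p+I$. Since $|f_1|+|f_2|\le180$, formula (1) bounds the weight by
$$\lambda+30\cdot5^{-n}+180\big((3n+2)p+I\big)-300I\ \le\ \lambda+30\cdot5^{-n}+180(3n+2)p .$$
Letting $p\to0$ and then $n\to\infty$ gives $\mathsf{rVal}^{0^+}\le\lambda$.

**The machine halts after $n$ steps.** Put $\theta=30^{-n}/5$ and $\eta=\theta/((n+2)15^n)$. Max never perturbs and never waits in a rule location. He enters a meter as soon as its penalty is at least $30\eta$. If there is no such penalty, then $|e|<\eta$ and $z'\le3$. In that case he moves to the next instruction after a correct branch, to $\mathsf{turn}_P$ after a wrong branch, and to the only successor after any other non-terminal rule.

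We show that a terminal rule always has $|e|\ge\eta$. By (1), every play that reaches the target then weighs at least $\lambda+30\eta$, whatever $p$ is.

Let $a=1-z$ in instructions and in $\mathsf{turn}_P$, and let $a=z-1$ in $\mathsf{test}_P$. Let $\bar a$ be the product of the factors of the rules used so far, where the rule of $\mathsf{turn}_P$ has factor 1. Initially $a=\bar a=1$. A rule with factor $m$ after which the play continues gives $|a'-ma|<\eta$. So it changes the ratio $a/\bar a$ by less than $\eta/\bar a'$.

There are at most $n$ branch rules and one turn, and $\bar a'\ge15^{-n}$ for each of them. Afterwards $\bar a$ at least doubles at each rule. Summing the changes gives
$$|a/\bar a-1|\le(n+2)15^n\eta=\theta .$$

At the terminal rule of an instruction, we obtain $|e|=a\ge(1-\theta)15^{-n}\ge\eta$.

At the terminal rule of $\mathsf{test}_P$, a wrong branch has been taken. After a wrong zero branch, a prime outside $P$ has a negative exponent in $\bar a$. After a wrong decrement, some prime has a positive exponent in $\bar a$. Multiplication by primes of $P$ preserves both facts, so $\bar a\ne1$. Since $\bar a$ is an integer multiple of $30^{-n}$, we get $|\bar a-1|\ge5\theta$. Hence
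$$|e|=|a-1|\ \ge\ |\bar a-1|-\theta\bar a\ \ge\ (1-\theta)|\bar a-1|-\theta\ \ge\ 3\theta\ \ge\ \eta .$$
Thus $\mathsf{rVal}^{0^+}\ge\lambda+30\eta>\lambda$. ∎

## G Proof of Proposition 19

**Encoding.** By inserting idle steps, we may assume that the machine acts on its two counters alternately. We encode a counter value $c$ by $2^{-c}$. The run becomes a sequence $z_1=z_2=1,z_3,\dots$, in which each branch relates $z_n$ to $z_{n-2}$:

- an increment requires $z_n=z_{n-2}/2$;
- an idle step requires $z_n=z_{n-2}$;
- a zero branch requires $z_n=z_{n-2}=1$;
- a decrement requires $z_{n-2}\le1/2$ and $z_n=2z_{n-2}$.

We add two initial branches that require $z_n=1$. We give the halting instruction a loop that requires $-1\ge0$. Each branch is then a finite set of constraints $f\ge0$, with $f=f_0+f_1z_{n-2}+f_2z_n$, and with $f_1=0$ for the initial branches. A sequence of branches and numbers satisfies all its constraints exactly when it describes the true run and does not take the halting loop.

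**The game.** The clocks are $x_0,\dots,x_3$, with indices taken modulo 4. Locations remember the current instruction or branch, and the round number modulo 4. Weights are 0 outside the meters defined below.

In the initial location, Min has two unguarded transitions. One goes to the target. The other resets all clocks, at a date $T_0$, and starts round 1.

In round $n$, Max picks a branch of the current instruction. He does so with guard $10\le x_{n-1}\le11$, and resets $x_n$ at a date $T_n$. We put $z_n=T_n-T_{n-1}-10$. Then Min, under the guard $x_n\le2$, either starts the next round or enters the meter of one constraint $f$ of that branch.

The proposal $t=0$ is always legal for Min, and any legal proposal leaves $x_n\le2$. So Max is never blocked at the start of a round. We always have $z_n\in[-1,2]$, and Max can produce any $z_n\in[0,1]$.

The meter of $f$ is a chain of four locations of Max, with weights $0,f_1,0,f_2$. They are left under the guards $x_{n-3}=50$, $x_{n-2}=60$, $x_{n-1}=70$ and $x_n=80$. The last transition returns to the initial location and has weight
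$$f_0-20(f_1+f_2)-2q(|f_1|+|f_2|).$$
Multiplying all weights by a common denominator makes them integers and does not affect the claim.

Set $T_j=T_0$ for $j<0$. When the meter is entered, $x_{n-3}\le38$. The nominal exit dates $T_{n-3}+50$, $T_{n-2}+60$, $T_{n-1}+70$ and $T_n+80$ are at least 10 apart. So no reading is blocking, and Max can shift each exit date independently by any amount in $[-q,q]$. The largest weight he can obtain in the meter is therefore exactly $f(z_{n-2},z_n)$.

**Correctness.** If the machine does not halt, Max produces the true run each time and maximises the weight of each meter. Every meter then has non-negative weight. Since Min can go to the target at once, the value is 0.

If the machine halts, there is an $n$ such that no sequence of $n$ branches with numbers in $[-1,2]^n$ satisfies all its constraints. There are finitely many such sequences of branches, and the cube is compact. So there is an $\eta>0$ such that, whatever Max does, some constraint has $f\le-\eta$ within $n$ rounds. Min enters its meter and returns to the initial location, having lowered the cost by at least $\eta$. She can repeat this as often as she likes before going to the target, so the value is $-\infty$. ∎
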